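# When Logarithmic Buffers Suffice for Random-Pull P2P Streaming on General Overlays

Claude

*Autonomous unpublished manuscript*

*Abstract*—In pull-based peer-to-peer (P2P) live streaming, each of $M$ peers contacts one random neighbor per time slot and downloads at most one chunk. The stream also advances by one chunk per slot, so almost no contact may be wasted. For the full mesh, a mean-field analysis by Ying, Srikant and Shakkottai gives miss probability $\epsilon$ with a buffer of size $O(\log M+\log(1/\epsilon))$. Working in the exact stochastic model, we determine which undirected overlays admit a logarithmic dependence on $\epsilon$. Policies forward uncoded chunks and may know the overlay, and every peer must meet the target. The answer depends on a single cut ratio $\rho$. For a fixed overlay and small $\epsilon$, the minimum buffer size is infinite if $\rho<1$, $\Theta(1/\epsilon)$ if $\rho=1$, and $\Theta(\log(1/\epsilon))$ if $\rho>1$. Our main theorem is uniform in the network size. If $\rho\ge1+\eta$ with $0<\eta\le 1$, and each neighbor is contacted with probability at least $1/d$, then a buffer of size $(d/\eta)^{O(1)}(R+\log(1/\epsilon))$ suffices, where $R$ is the flow number of the overlay. For fixed $d$ and $\eta$, this is order optimal on regular expanders and on vertex-transitive graphs.

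## I. INTRODUCTION

A viewer of a live P2P stream lags behind the event by the length of the playout buffer. A short buffer keeps the stream live, but gives each chunk little time to spread. Zhou, Chiu and Lui [2] introduced a simple model of this trade-off. In every slot a server hands a new chunk to a random peer, and each peer pulls one chunk from a random partner. Ying, Srikant and Shakkottai [1] analyzed the mean-field equations of this model. They found that the rarest-first and greedy policies need buffers of order at least $1/\epsilon$ in a large network, while a hybrid of the two needs only $O(\log M+\log(1/\epsilon))$.

Their analysis assumes that any peer can contact any other and that buffers are independent. In deployed systems a peer has few neighbors, and neighboring buffers are strongly correlated because they are filled from each other. We therefore ask: *on which overlays can random pulls carry the full stream with a logarithmic buffer?*

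The difficulty is that the model has no spare capacity. A peer must use all but a fraction $\epsilon$ of its contacts, so every link runs at a load close to one. Links also become available at random times, and a random queue at load one needs a buffer of order $1/\epsilon$. On a sparse overlay, a chunk must cross many such links in sequence.

Earlier work avoids one or another part of this difficulty. The models in [3], [4] refine or extend the large-system description of [2], the second to random graphs. Gossip schemes on the complete graph are analyzed in [5], [6]. For general graphs, [7], [8] give uncoded policies that are stable at rates strictly below capacity, and [9] analyzes gossip with network coding. The closest result for sparse overlays is that of Kim and Srikant [10]. They attain the full rate with $O(\log M)$ delay, for all but a vanishing fraction of the peers, on random regular digraphs whose links are available in every slot. We know of no earlier logarithmic buffer bound for a sparse overlay with random contacts and no rate margin.

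Our proofs borrow several tools. We use Edmonds' arborescence polytope [11], the flow number of Kolman and Scheideler [12], and routing through random intermediate nodes as in [13]. Our two scheduling lemmas adapt Rothvoß's proof [14] of the Leighton–Maggs–Rao theorem [15] and the growing-rank protocol of Meyer auf der Heide and Vöcking [16]. Unicast schedules at loads near one appear in [17]. The general multicast schedules of [18] lose a constant factor in rate and an additive $\log^2M$ in delay, and we can afford neither.

*Main results*

For a set $S$ of peers, compare the rate at which its members contact outsiders with the rate at which chunks are injected outside $S$. Let $\rho$ be the smallest ratio of the two over proper subsets with at least two members. Let $m^*(\epsilon)$ be the smallest buffer size for which some uncoded policy gives every peer a miss rate of at most $\epsilon$.

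- For every fixed overlay, as $\epsilon\to0$ (Theorem 8),
$$m^*(\epsilon)=\begin{cases}\infty,&\rho<1,\\ \Theta(1/\epsilon),&\rho=1,\\ \Theta(\log(1/\epsilon)),&\rho>1.\end{cases}$$

- Suppose that $\rho\ge1+\eta$ with $0<\eta\le1$, and that each neighbor is contacted with probability at least $1/d$. We construct a *reserve policy* that delivers each chunk to all peers with probability at least $1-\epsilon$, using a buffer of size
$$m\le (d/\eta)^{C}\left(R+\log\frac1\epsilon\right).$$
Here $R$ is the flow number and $C$ is an absolute constant (Theorem 7).

- Consider $d$-regular expanders with fixed $d$ and uniform contacts. If more than $d$ edges leave every set $S$ with $2\le|S|\le M/2$, then $m^*(\epsilon)=\Theta(\log M+\log(1/\epsilon))$ for all $\epsilon<1/2$. Otherwise $m^*(\epsilon)=\Omega(1/\epsilon)$ for $\epsilon\ge1/M$. On vertex-transitive graphs of fixed degree, the same cut condition gives $m^*(\epsilon)=\Theta(\operatorname{diam}+\log(1/\epsilon))$ (Corollary 9).

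As an example, take a large random $3$-regular overlay and $\epsilon=1/M$. With high probability, the required buffer is $\Theta(\log M)$ if the overlay has no triangle and $\Omega(M)$ if it has one. Thus three neighbors per peer are enough for the scaling that [1] obtains on the full mesh, but expansion alone does not guarantee it.

The reserve policy uses tables computed from the overlay, and we do not charge for computation or control information. Our constants are large. Since they grow with $d$, the uniform bound is a result about sparse overlays and does not give the dependence on $M$ for the full mesh.

## II. BACKGROUND AND MODEL

The overlay is a connected simple graph $G$ on a set $V$ of $M\ge3$ peers. Peer $v$ contacts its neighbor $u$ with probability $P(v,u)\ge1/d$, where $\sum_uP(v,u)=1$. Hence all degrees are at most $d$, and $d\ge2$. We write $\log$ for the logarithm to base 2.

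In slot $t=1,2,\dots$, the server gives chunk $t$ to a uniformly random peer, called its *seed*. Every other peer $v$ contacts a neighbor drawn from $P(v,\cdot)$, and may download one chunk that this neighbor held at the start of the slot. As in the simulations of [1], the seed does not pull in that slot. All draws are independent. With buffer size $m$, chunk $t$ is played and discarded at the end of slot $t+m-1$.

A *policy* is any rule, possibly randomized and centralized, that selects the downloads from the history and the current contacts. The *miss rate* of a peer is the upper limit of the expected fraction of chunks that it lacks at playout. In the notation of [1], the target is $\epsilon=1-q$.

Each edge gives two arcs. The arc $e=(u,v)$ is *open* in a slot if $v$ is not the seed and contacts $u$. This has probability
$$x_e=\left(1-\frac1M\right)P(v,u)\ge\frac1{2d}.$$
Let $\kappa(S)$ be the sum of $x_e$ over the arcs entering $S$, and define
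$$\rho=\min_{2\le|S|\le M-1}\frac{\kappa(S)}{1-|S|/M}. \tag{1}$$
For a single peer, the ratio in (1) is always exactly one.

The *flow number* $R$ is the least integer for which there are random paths $\Gamma(a,b)$ from $a$ to $b$, for $a,b\in V$, with two properties. Each path has at most $R$ edges, and for a uniformly random pair $(a,b)$ each edge is used with probability at most $R/M$. This is the parameter of [12] with uniform demands. Since $R\ge\operatorname{diam}G$, we have $M\le d^{R+1}$.

## III. INSIGHTS FROM THE FLUID RATES

We first look only at the mean rates $x_e$. The statements in this section are exact and will be used later.

### A. Tree packings

Edmonds' theorem [11] describes the convex hull of the spanning arborescences with a given root. It consists of the nonnegative arc weights that put total weight one on the arcs entering each non-root vertex, and at least one on the arcs entering each nonempty set of non-root vertices. Take the server as the root, with an arc of weight $1/M$ to each peer. These arcs have total weight one, so every arborescence in a decomposition uses exactly one of them. This gives the following.

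*Packing fact:* Let $y\ge0$ put weight $1-1/M$ on the arcs entering each peer, and at least $1-|S|/M$ on the arcs entering each nonempty $S\subseteq V$. Then there is a random spanning tree of $G$, directed away from a uniformly distributed root, that contains each arc $e$ with probability $y_e$.

If $\rho\ge1$, this applies to $y=x$. However, sending every chunk down such a tree loads every arc to exactly one.

### B. Creating slack

Suppose that a peer is left out of the tree of some chunk while all its neighbors are included. It can later fetch that chunk from whichever neighbor it happens to contact. A stock of such chunks lets it use every contact, and the traffic that is tied to particular arcs then has load below one. We show that this can be arranged for all peers at once when $\rho>1$.

For the rest of this section, assume $\rho\ge1+\eta$ with $0<\eta\le1$. Call $I\subset V$ *removable* if it is independent and $G-I$ is connected.

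*Lemma 1:* There is a random removable set that contains each peer with probability at least $\eta/(3d)$.

*Proof:* We first show that if $I$ is removable, then $G-I$ has at most $d|I|/\eta$ cut vertices. Let $x[S]$ be the weight of the arcs with both ends in $S$. For $2\le|S|\le M-1$, (1) gives
$$x[S]=|S|(1-1/M)-\kappa(S)\le|S|-1-\eta(1-|S|/M). \tag{2}$$
Suppose that $G-I$ has a cut vertex, and let $B_1,\dots,B_b$ be its blocks. They partition its edges, and $\sum_i(|B_i|-1)=M-|I|-1$. In particular $\sum_i|B_i|\le M-1+b$. Summing (2) over the blocks gives
$$x[V\setminus I]\le M-|I|-1-\eta(b-1)(1-1/M).$$
On the other hand $x[V]=M-1$, and each peer has incoming weight at most $1$ and outgoing weight at most $d(1-1/M)$. Thus
$$x[V\setminus I]\ge M-1-|I|-d|I|(1-1/M).$$
Hence $b-1\le d|I|/\eta$, and there are at most $b-1$ cut vertices.

Now give the peers arbitrary nonnegative weights. Scan them in order of decreasing weight, adding a peer to $I$ whenever $I$ stays removable. A rejected peer is adjacent to $I$ or is a cut vertex of $G-I$. In the second case it remains a cut vertex until one of its neighbors joins $I$. After $k$ peers have been scanned, we therefore have
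$$k\le(1+d+d/\eta)|I|\le 3d|I|/\eta.$$
Summation by parts shows that the final set has at least a fraction $\eta/(3d)$ of the total weight. The minimax theorem now gives the lemma. ∎

*Lemma 2:* Let $\gamma=\eta^2/(6d^2)$. There is a random triple $(z,I,F)$ in which $z$ is a uniform peer, $I$ is a removable set with $z\notin I$, and $F$ is a spanning tree of $G-I$ directed away from $z$, such that for all arcs $e$ and peers $v$,
$$\mathbb P(e\in F)\le(1-\gamma)x_e,\qquad \mathbb P(v\in I)\ge2\gamma/3.$$

*Proof:* We mix two constructions. In the first, draw $I_0$ from Lemma 1 and an independent uniform $z$. Put $I=I_0\setminus\{z\}$, which is removable, and let $F$ be any spanning tree of $G-I$ directed away from $z$.

For the analysis, extend $F$ to a spanning tree of $G$ by attaching each $v\in I$ to a neighbor drawn from $P(v,\cdot)$. Let $y_e$ be the probability that the extended tree contains $e$. Then $y$ puts weight $1-1/M$ on the arcs entering each peer, so $y_e\le1-1/M\le dx_e$. For $e=(u,v)$, the attached arcs contribute $\mathbb P(v\in I_0)x_e$ to $y_e$.

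Let $\theta=\eta/(2d)$ and $y'=(x-\theta y)/(1-\theta)$. Then $y'$ also puts weight $1-1/M$ on the arcs entering each peer, and
$$y'\ge(1-\eta/2)x\ge x/(1+\eta).$$
So the packing fact applies to $y'$. The second construction takes $(z,F)$ from that packing, with $I=\emptyset$.

Use the first construction with probability $\theta$ and the second otherwise. Then
$$\mathbb P(e\in F)=x_e-\theta\,\mathbb P(v\in I_0)x_e\le(1-\gamma)x_e,$$
and $\mathbb P(v\in I)\ge\gamma(1-1/M)\ge2\gamma/3$. ∎

Two problems remain. The trees of Lemma 2 may be very deep, and random waiting times must not accumulate along them. Section V deals with both.

## IV. DISCRETE TIME MODEL: LOWER BOUNDS

The bounds in this section hold for all policies.

*Lemma 3:* For $0<\epsilon<1/2$,
$$m^*(\epsilon)\ge\max\left\{\frac{\operatorname{diam}G}{2},\ \frac{\log(1/\epsilon)}{2\log d}\right\}.$$

*Proof:* Each peer must have more than half of the possible seeds within distance $m-1$. Any two such balls intersect, which gives the first bound. Next, let $u$ and $v$ be adjacent. Both miss a chunk if it is seeded elsewhere and they draw each other in the next $m-1$ slots. Thus $\epsilon\ge\frac13d^{-2(m-1)}\ge d^{-2m}$. ∎

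For a set $S$, let $X_t$ be the number of open arcs entering $S$ in slot $t$, plus one if the seed lies in $S$. Put
$$\mu=\mathbb EX_t=\kappa(S)+|S|/M,\qquad p_0=\mathbb P(X_t=0).$$

*Theorem 4:* If some peer of $S$ has miss rate at most $\epsilon$ with buffer size $m$, then
$$\epsilon\ge1-\mu\qquad\text{and}\qquad 2m\left(\epsilon+(\mu-1)^+\right)\ge p_0.$$

*Proof:* Let $Q_t\in[0,m-1]$ count the chunks that are generated and not yet discarded after slot $t$, and that no peer of $S$ holds. Let $L_t$ indicate that a chunk is discarded in slot $t$ while no peer of $S$ holds it. The upper time average of $\mathbb EL_t$ is at most $\epsilon$.

At most $X_t$ chunks enter $S$ in slot $t$, so
$$Q_t-Q_{t-1}\ge1-X_t-L_t.$$
Taking expectations and averaging over time gives the first bound.

The same inequality gives $(Q_t-Q_{t-1})^2\ge\mathbf 1\{X_t=0\}-L_t$. Hence
$$Q_t^2-Q_{t-1}^2\ge2Q_{t-1}(1-X_t)+\mathbf 1\{X_t=0\}-(2m-1)L_t.$$
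Since $X_t$ is independent of $Q_{t-1}$, averaging yields $0\ge-2m(\mu-1)^++p_0-2m\epsilon$. ∎

**Remark:** A single peer has $\mu=1$, but it also has $X_t\equiv1$ and so $p_0=0$. A larger set with $\mu=1$ has a fluctuating supply, and this forces a buffer of order $1/\epsilon$. That is why single peers are excluded from (1).

## V. DISCRETE TIME MODEL: RESERVE POLICY

Throughout this section $\rho\ge1+\eta$, $0<\eta\le1$, $0<\epsilon<1$ and $\gamma=\eta^2/(6d^2)$. Let $W_0$ be the absolute constant in Lemma 10 (see Appendix), and let $C_0$ be a sufficiently large absolute constant. Set
$$W=\left\lceil\max\{W_0,(48d/\gamma)^3\}\right\rceil,\qquad h=\lceil30000W/\gamma\rceil,\qquad H=h+3,$$
$$n=\left\lceil C_0h^2\left(R+\log\frac{Mdh}{\epsilon}\right)\right\rceil,\qquad T=Wn,\qquad J=\left\lceil\frac{3(H+1)}\gamma\right\rceil .$$
The buffer size is
$$m=(H+J+1)T. \tag{3}$$

### A. The route of one chunk

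We will cut the tree of Lemma 2 into small pieces and reach a few of them by shortcuts. To be scheduled together, the shortcuts of different chunks must follow shortest paths in one common metric.

*Lemma 5:* There are edge lengths $\ell\ge1$, random $\ell$-shortest paths $\Gamma'(a,b)$, and a set $K$ of at least $M/2$ peers with the following properties. For a uniform pair $(a,b)\in V^2$, each edge lies on $\Gamma'(a,b)$ with probability at most $2R/M$. Any two peers of $K$ are at $\ell$-distance at most $8R$.

*Proof:* For a system of random paths, let $u_f$ be the probability that the path of a uniform pair uses edge $f$. Let $\Gamma'$ minimize $\sum_fu_f$ subject to $u_f\le2R/M$ for all $f$. This is a feasible linear program. Let $\lambda_f\ge0$ be optimal multipliers and put $\ell=1+\lambda$.

By duality, $\Gamma'$ uses only $\ell$-shortest paths, and $u_f=2R/M$ whenever $\lambda_f>0$. The mean $\ell$-distance $\Delta$ therefore satisfies $\Delta\ge(2R/M)\sum_f\lambda_f$. Using the paths $\Gamma$ instead gives
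$$\Delta\le R+(R/M)\sum_f\lambda_f\le R+\Delta/2.$$
So $\Delta\le2R$, and some peer has mean distance at most $2R$ to a uniform peer. Let $K$ be the ball of radius $4R$ around it. Markov's inequality gives $|K|\ge M/2$. ∎

When a chunk is seeded at $z$, draw $(I,F)$ from Lemma 2, conditioned on $z$. Partition the arcs of $F$ into subtrees, called *pieces*, as follows. While at least $R$ arcs remain, take a deepest vertex with at least $R$ remaining arcs below it. Each branch at this vertex has at most $R$ arcs, so some of its branches together have between $R$ and $2R$ arcs. Remove them as one piece. Any arcs left at the end form a last piece, whose top vertex is $z$.

A piece with top $z$ has level $0$. Any other piece has at least $R$ arcs. Its *parent* is the piece containing the arc into its top, and its level is one more than that of its parent. Choose $\omega$ uniformly from $\{0,\dots,h-1\}$, and *mark* the pieces whose level is positive and congruent to $\omega$ modulo $h$.

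Choose a uniform $z'\in K$. For each marked piece $A$, choose a uniform $y_A\in K$ and a uniform non-top vertex $w_A$ of $A$. These choices and the random paths below are independent. A *job* is a sequence of at most $3R$ distinct arcs, to be crossed in order. The *plan* of the chunk has $H$ stages. The first three are empty if no piece is marked.

- Stage 1 is the job $\Gamma(z,z')$.
- Stage 2 is the *trunk*. Take the union of the paths $\Gamma'(z',y_A)$, and keep one arc into each of its vertices other than $z'$. This is an $\ell$-shortest-path tree of radius at most $8R$.
- Stage 3 has one job for each marked $A$. It follows $\Gamma(y_A,w_A)$ and then climbs from $w_A$ to the top of $A$, with loops erased.
- Each piece is a job, with every arc listed after the arcs above it. Marked pieces and pieces of level $0$ belong to stage 4. Every other piece comes one stage after its parent, hence no later than stage $H$.

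The tail of every arc in the plan is the seed, or is reached in an earlier stage, or is reached earlier in the same job or trunk. Plans of different chunks are drawn independently.

The chunk is a *reserve chunk* of peer $v$ if $v\ne z$ and no arc of the plan enters $v$. In that case $v\in I$. As $I$ is independent, every neighbor of $v$ is the seed or is entered by the plan.

*Lemma 6:* Fix an arc $e$ and a peer $v$.

(a) The expected number of jobs of a plan that contain $e$ is at most $(1-\gamma)x_e+5/h$.

(b) The trunk contains $e$ with probability at most $8/h$.

(c) Given $(z,F,\omega)$, the number of stage 3 jobs containing $e$ is a sum of independent indicators with total mean at most $3$.

(d) The chunk is a reserve chunk of $v$ with probability at least $\gamma/2$.

*Proof:* Given $(z,F)$, the expected number of marked pieces is at most $M/(Rh)$. The uniform law on $K$ is at most twice the uniform law on $V$. So stage 1 uses $e$ with probability at most $\frac M{Rh}\cdot\frac{2R}M=2/h$, and the trunk uses it with probability at most $\frac M{Rh}\cdot4\cdot\frac{2R}M=8/h$. This proves (b).

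A peer $w$ is a non-top vertex of at most one piece. If that piece is marked, $w$ is chosen with probability at most $1/R$. Given $(z,F,\omega)$, the expected number of paths $\Gamma(y_A,w_A)$ through $e$ is thus at most
$$\sum_{w,y\in V}\frac1R\cdot\frac2M\,\mathbb P(e\in\Gamma(y,w))\le2.$$
At most one climb uses $e$, because the reverse arc lies in at most one piece. This proves (c).

Each piece is marked with probability at most $1/h$, so averaging over $\omega$ reduces the stage 3 bound to $3/h$. The pieces themselves contribute $\mathbb P(e\in F)\le(1-\gamma)x_e$, which gives (a). Finally, stages 1–3 enter $v$ with probability at most $13d/h\le\gamma/6$, so (d) follows from Lemma 2. ∎

### B. Priority tables

Divide time into *frames* of $T$ slots. The chunks generated in frame $b$ form *batch* $b$, and stage $i$ of their plans is assigned to frame $b+i$. Call a frame *regular* if every arc $e$ lies in at most $T((1-\gamma)x_e+6/h)$ of its jobs and at most $9T/h$ of its trunks.

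A *transfer* is an occurrence of an arc in a job or trunk. In a regular frame, we give each transfer a *round* in $\{1,\dots,n\}$. Rounds increase strictly along every job and down every trunk, and each arc $e$ has at most
$$n_e=\lfloor(1-\gamma/2)Wx_e\rfloor\ge1 \tag{4}$$
transfers in each round.

To see that this is possible, apply Lemma 10 to the jobs with $N=\lceil(1-\gamma/8)n\rceil$ and $D=3R$. Since $6/h\le\gamma x_e/8$, the number of jobs on $e$ is at most
$$(1-7\gamma/8)Wnx_e\le a_eN,\qquad\text{where } a_e=(1-3\gamma/4)Wx_e.$$
Also $6W^{2/3}\le\gamma Wx_e/4$, so the lemma gives (4). Schedule the trunks in the following rounds by Lemma 11. The total number of rounds is at most
$$N+6R+4\sqrt N+200\left(9Wn/h+8R+\log(Md)\right).$$
This is at most $n$, because $1800W/h\le\gamma/16$ and $C_0$ is large.

Finally, for each chunk, delete all transfers into its seed and all but the first transfer into any other peer. Here transfers are ordered by stage and then by round, with ties broken arbitrarily. The remaining transfers of a regular frame, with their rounds, form its *table*. An irregular frame has an empty table. After the deletion, the sender of each transfer is the seed, or has its own unique transfer of that chunk in an earlier stage or an earlier round of the same stage.

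### C. The policy

**Reserve Policy:** Each peer keeps a first-in first-out *reserve list* of chunk names. At the end of frame $b+H$, batch $b$ becomes *closed*, and each peer appends its reserve chunks from that batch. When $v$ contacts $u$, it acts as follows.

1) If the current table lists on $(u,v)$ a chunk that $u$ holds and $v$ lacks, then $v$ downloads such a chunk with the smallest round.

2) Otherwise $v$ removes the first entry of its reserve list, if there is one, and downloads that chunk if $u$ holds it.

Like the hybrid policy of [1], this gives priority to chunks that are still spreading and serves old chunks greedily with the remaining contacts. The tables do not depend on contacts or buffer contents. If the peers know the overlay and share the server's random string, each can compute the tables itself and needs to observe only its partner's buffer.

*Theorem 7:* Suppose that $\rho\ge1+\eta$ with $0<\eta\le1$, and let $0<\epsilon<1$. Under the reserve policy, each chunk reaches all $M$ peers by its playout with probability at least $1-\epsilon$. The buffer size (3) satisfies
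$$m\le(d/\eta)^C\left(R+\log\frac1\epsilon\right)$$
for an absolute constant $C$.

*Proof:* The numbers $W,h,H,J$ are bounded by fixed powers of $d/\eta\ge2$, and $\log M\le(R+1)\log d$. This gives the bound on $m$. We prove the delivery claim in four steps. Below, $c$ denotes a positive absolute constant.

**Step 1.** *Frames are likely to be regular.* Fix a frame $f$ and an arc $e$. For $1\le k\le T$, let $Z_k$ be the sum over $i$ of the number of stage $i$ jobs containing $e$ in the plan of the $k$th chunk of batch $f-i$. Batches with nonpositive index are omitted. All these counts concern different chunks and are independent.

By Lemma 6(a), $\mathbb EZ_k\le(1-\gamma)x_e+5/h$. The counts with $i\ne3$ are indicators with total mean at most $2$. With Lemma 6(c), this gives $\mathbb E\exp(Z_k)\le\exp(10)$. For $0\le s\le1$ we then have
$$\mathbb E\exp(sZ_k)\le1+s\,\mathbb EZ_k+s^2\exp(10).$$
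By Chernoff's bound, the job condition fails at $e$ with probability at most $\exp(-cT/h^2)$. Hoeffding's inequality and Lemma 6(b) give the same bound for the trunk condition. So a frame is irregular with probability at most $2Md\exp(-cT/h^2)$.

Call a batch *rich* if it has at least $\gamma T/3$ reserve chunks for every peer. By Lemma 6(d) and Hoeffding's inequality, a batch fails to be rich with probability at most $M\exp(-cT/h^2)$.

**Step 2.** *A table is likely to be completed within its frame.* Condition on the history before a regular frame, which determines its table. Count slots from the start of the frame, and put $\tau(e,0)=0$. For $e=(u,v)$ and $k\ge1$, let $\sigma(e,k)$ be the maximum of $\tau(e',k-1)$ over $e'=e$ and the arcs $e'$ entering $u$. Let $\tau(e,k)$ be the slot of the $n_e$th opening of $e$ after $\sigma(e,k)$. Call a frame *good* if it is regular and $\tau(e,n)\le T$ for all $e$.

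Say that a transfer is *settled* if it has been carried out, or if its sender does not hold the chunk at any time in this frame. We claim that in a good frame, the transfers on $e$ of rounds up to $k$ are settled by time $\tau(e,k)$.

By induction, at time $\sigma(e,k)$ all transfers of earlier rounds on $e$ and into $u$ are settled. Consider the chunk of a round $k$ transfer on $e$. During this frame, $u$ can acquire it only through a transfer of an earlier round. So $u$ either holds it already or will not obtain it in this frame. Rule 1 therefore uses each later opening of $e$ for a round $k$ transfer until all of them are settled. By (4), $n_e$ openings are enough, which proves the claim.

We now bound $\tau(e,n)$. Let $\lambda=\gamma/(16d)$, so that $\lambda/x_e\le\gamma/8$. The wait $Y$ for an opening of $e$ is geometric, and
$$\mathbb E\exp(\lambda Y)\le\frac1{1-\lambda/x_e}\le\exp\left((1+\gamma/4)\lambda/x_e\right).$$
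The time $\sigma(e,k)$ is a stopping time, and it is a maximum of at most $d+1$ terms. By the strong Markov property and (4),
$$\mathbb E\exp(\lambda\tau(e,k))\le(d+1)\exp\left((1-\gamma/4)\lambda W\right)\max_{e'}\mathbb E\exp(\lambda\tau(e',k-1)).$$
Our choice of $W$ gives $d+1\le\exp(\gamma\lambda W/8)$. Iterating, $\mathbb E\exp(\lambda\tau(e,n))\le\exp((1-\gamma/8)\lambda T)$, and so
$$\mathbb P(\tau(e,n)>T)\le\exp(-\gamma\lambda T/8)\le\exp(-T/h^2).$$
Together with Step 1, a frame fails to be good with probability at most $3Md\exp(-cT/h^2)$.

**Step 3.** *On every sample path, each reserve list has at most $(H+1)T$ entries.* We inspect lists at the ends of slots, after any appending. Fix a peer $v$ and a time $t$, and let $Q$ be the length of its list at that time. Let $t_0\le t$ be the last time at which the list was empty, possibly $t_0=0$.

In each of the slots $t_0+2,\dots,t$, peer $v$ is seeded, or carries out a transfer, or removes a list entry. A given chunk can play only one of these roles for $v$, and only once. So these chunks and the $Q$ chunks on the list are all distinct.

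None of them was in a closed batch at time $t_0$, because transfers precede closing and the list was empty at $t_0$. Fewer than $(H+1)T$ of the chunks generated by time $t_0$ were then outside closed batches, and $t-t_0$ chunks have been generated since. Hence
$$(t-t_0-1)+Q\le(H+1)T-1+(t-t_0),$$
which gives $Q\le(H+1)T$.

**Step 4.** *Delivery.* Take a chunk of batch $b$. By (3), it is not discarded before the end of frame $b+H+J$. Suppose that frames $b+1,\dots,b+H$ are good and that batches $b+1,\dots,b+J$ are rich.

By Step 2 and induction on stages and rounds, all transfers of the chunk are carried out. At the end of frame $b+H$, it is therefore held by every peer for which it is not a reserve chunk.

If it is a reserve chunk of $v$, it joins the list of $v$ at that time, and all neighbors of $v$ hold it. By the end of frame $b+H+J$, at least $J\gamma T/3\ge(H+1)T$ entries have been appended behind it. By Step 3 it has left the list. When it was removed, the contacted neighbor held it, so $v$ downloaded it.

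The supposition fails with probability at most $3(H+J)Md\exp(-cT/h^2)$. This is at most $\epsilon$ when $C_0$ is large. ∎

**Remark:** The proof does not use independence between the contacts of different peers within a slot. On a regular overlay with uniform contacts, the Birkhoff–von Neumann theorem allows the contacts of each slot to be drawn jointly as a random permutation. Theorem 7 still holds for these coordinated contacts, and each peer then also *uploads* at most one chunk per slot.

## VI. BUFFER SIZING FOR GENERAL AND REGULAR OVERLAYS

*Theorem 8:* Fix $G$ and $P$, and let $\epsilon\to0$. If $\rho<1$, then $m^*(\epsilon)=\infty$ for all sufficiently small $\epsilon$. If $\rho=1$, then $m^*(\epsilon)=\Theta(1/\epsilon)$. If $\rho>1$, then $m^*(\epsilon)=\Theta(\log(1/\epsilon))$. The constants depend on $G$ and $P$.

*Proof:* Let $S$ attain the minimum in (1). If $\rho<1$, then $\mu<1$, and Theorem 4 requires $\epsilon\ge1-\mu$ for every buffer size.

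If $\rho=1$, then $\mu=1$. With positive probability, one peer of $S$ contacts an outsider while another is the seed, so that $X_t\ge2$. As the mean is one, $p_0>0$. Theorem 4 gives $m^*(\epsilon)\ge p_0/(2\epsilon)$, and Lemma 12 gives the matching upper bound.

The case $\rho>1$ follows from Lemma 3 and Theorem 7. ∎

Now let $G$ be $d$-regular with $P(v,u)=1/d$. Call $S$ a *trap* if $2\le|S|\le M/2$ and at most $d$ edges leave $S$. We say that $G$ has expansion $\alpha>0$ if at least $\alpha|S|$ edges leave each set with $|S|\le M/2$.

*Corollary 9:* Let $G$ be connected and $d$-regular, with uniform contacts, and let $0<\epsilon<1/2$.

(a) If $G$ has expansion $\alpha$ and no trap, then $m^*(\epsilon)=\Theta(\log M+\log(1/\epsilon))$.

(b) If $G$ is vertex-transitive and has no trap, then $m^*(\epsilon)=\Theta(\operatorname{diam}G+\log(1/\epsilon))$.

(c) If $S$ is a trap, then
$$m^*(\epsilon)\ge\frac1{4d^2(\epsilon+|S|/M)}.$$
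If $G$ also has expansion $\alpha$, this is $\Omega(1/\epsilon)$ for $\epsilon\ge1/M$.

The constants depend only on $d$ and, where it appears, $\alpha$.

*Proof:* Suppose there is no trap. Then at least $d+1$ edges leave every $S$ with $2\le|S|\le M-2$, so its ratio in (1) is at least $1+1/d$. For $|S|=M-1$ the ratio is $M-1\ge2$. Theorem 7 thus applies with $\eta=1/d$.

In case (a), $R=O((d/\alpha)\log M)$ by the Leighton–Rao theorem on flows with short paths [19], [12]. In case (b), choose a uniformly random shortest path for each pair. By symmetry, the path of a uniform pair visits any given vertex with probability at most $(\operatorname{diam}G+1)/M$. So $R\le\operatorname{diam}G+1$. Both lower bounds follow from Lemma 3 and $M\le d^{\operatorname{diam}G+1}$.

For (c), we have $\mu\le1+|S|/M$. Let $j_v$ be the number of neighbors of $v\in S$ outside $S$, so that $\sum_vj_v\le d$. No $j_v$ equals $d$, since $S\setminus\{v\}$ would then be disconnected from the rest of $G$. Concavity of the logarithm gives $1-j/d\ge d^{-j/(d-1)}$ for $0\le j\le d-1$. Hence
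$$p_0=\left(1-\frac{|S|}M\right)\prod_{v\in S}\left(1-\frac{j_v}d\right)\ge\frac1{2d^2},$$
and Theorem 4 applies. With expansion $\alpha$, a trap has at most $d/\alpha$ members. ∎

**Remark:** For fixed $d\ge3$, a random $d$-regular graph has, with high probability, constant expansion and no set of bounded size that spans more edges than vertices [20], [21]. A trap must then have bounded size, and at least $(d-2)|S|$ edges leave it. Also, at least $2d-2$ edges leave any pair. So there are no traps for $d\ge4$, and the only traps for $d=3$ are triangles. This justifies the example in Section I.

## VII. CONCLUSION

We have characterized the undirected overlays on which uncoded random pulls carry the full stream with a buffer logarithmic in $1/\epsilon$. Every proper group of two or more peers must receive strictly more outside contacts than it needs. With a fixed margin and bounded $d$, the costs of network size and of reliability add, and the resulting bound is order optimal on regular expanders and vertex-transitive graphs.

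Three questions remain. Our bounds do not match when the flow number is much larger than the diameter. We do not know whether the dependence on $d$ can be removed on dense expanders. Finally, the reserve policy needs a known, static overlay, and it would be valuable to obtain the same scaling without that knowledge and under churn.

## APPENDIX

The first lemma follows the method of [14], while keeping the leading constant equal to one.

*Lemma 10:* There is an absolute constant $W_0$ such that the following holds for $W\ge W_0$ and integers $N\ge D\ge1$. Consider finitely many sequences, each of at most $D$ distinct arcs. Suppose that arc $e$ occurs in at most $a_eN$ of them, where $a_e\le W$. Then the transfers can be given positive integer rounds, at most $N+2D+4\sqrt N$ and strictly increasing along each sequence, so that $e$ has at most $a_e+6W^{2/3}$ transfers in any round.

*Proof:* Let $r\ge0$ be the least integer with $4^r\ge N$. Each sequence receives independent uniform variables: $\xi\in\{0,\dots,N-1\}$ at scale $r+1$, and $\xi_{j,k}\in\{0,\dots,2^j-1\}$ for $k\ge1$ at each scale $1\le j\le r$. Its $i$th transfer gets the round
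$$i+\xi+\sum_{j=1}^r\left(2^j(k_j-1)+\xi_{j,k_j}\right),\qquad k_j=\lceil i/4^j\rceil.$$
This is strictly increasing in $i$, and is at most $N+2D+2^{r+1}\le N+2D+4\sqrt N$.

We fix the variables one scale at a time, from the top. Let $L_j(e,t)$ be the expected number of transfers on $e$ in round $t$ once the scales above $j$ are fixed. Then $L_{r+1}(e,t)\le a_e$, and $L_0$ is the actual number. We show that scale $j$ can be fixed so that
$$L_{j-1}(e,t)\le L_j(e,t)+2^{-j/4}W^{2/3}\qquad\text{for all }e,t. \tag{5}$$
These increments sum to less than $6W^{2/3}\le W$. So (5) proves the lemma, and we may assume inductively that $L_j\le2W$.

As a function of the scale $j$ variables, $L_{j-1}(e,t)$ has mean $L_j(e,t)$. It is a sum of independent terms, one for each sequence containing $e$. Each term depends on a single variable and lies in $[0,2^{1-j}]$, since for $j\ge2$ the scale $j-1$ variable is still uniform. By Bernstein's inequality, (5) fails at $(e,t)$ with probability at most
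$$p_j=\exp(-2^{j/2}W^{1/3}/12).$$

With the higher scales fixed, the possible rounds of a transfer lie among $4^j$ consecutive integers. A transfer on $e$ that can fall in round $t$ thus lies surely in a window of fewer than $2\cdot4^j$ rounds around $t$. Summing $L_j$ over this window shows that there are at most $4W4^j$ such transfers. A scale $j$ variable affects at most $4^j$ transfers, and so at most $16^j$ pairs $(e,t)$.

Each failure event therefore shares variables with at most $4W64^j$ others. If $W_0$ is large, then $16W64^jp_j\le1$ for all $j\ge1$. The Lovász local lemma gives a choice that satisfies (5). ∎

The next lemma applies the delay-sequence argument of [16] to trees in a weighted metric.

*Lemma 11:* Let the edge lengths be at least one. Consider finitely many shortest-path trees, each directed away from its root and of radius at most $D\ge1$. Suppose that each arc lies in at most $\Lambda$ of them. Then the transfers can be scheduled in at most $200(\Lambda+D+\log(Md))$ rounds, strictly increasing down each tree, with at most one transfer per arc per round.

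*Proof:* Give each tree an independent uniform offset in $[0,D]$. The *rank* of a transfer on $(u,v)$ is the offset of its tree plus the distance from the root to $u$. Ranks lie in $[0,2D]$. A transfer is *ready* if it leaves the root or if the transfer above it was done in an earlier round. In each round, every arc does its ready transfer of lowest rank.

Let $N=\lfloor200(\Lambda+D+\log(Md))\rfloor$, and suppose that some transfer is done in round $N$. Trace backward from it, one round at a time, to round 1. If the transfer above the current one was done in the preceding round, move to it. Call this a *hop*, whose length is that of the new arc. Otherwise the current transfer was already ready in the preceding round. Move to the lower-ranked transfer that its arc did in that round, and call this a *wait*.

A hop lowers the rank by its length, so there are at most $2D$ hops. Let $\phi$ be the current rank plus the total length of the hops made so far. It is unchanged by hops, strictly decreases at waits, and stays in $[0,2D]$. Between two visits to the same tree, the rank falls by at most the distance between the two tails. That distance is at most the length of the intervening hops, so $\phi$ has not decreased and no wait has occurred. The trace thus visits $k\ge N-2D\ge N/2$ distinct trees, where $k-1$ is the number of waits.

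A trace is determined by its first arc, its pattern of hops and waits, and the trees chosen at the start and at the waits. For a given first arc and pattern, there are at most $\Lambda^k$ choices of trees. For a fixed trace, the $k$ values of $\phi$ are independent offsets shifted by constants. They lie in $[0,2D]$ in decreasing order with probability at most $2^k/k!$. Since $k\ge96\Lambda$,
$$(2\Lambda)^k/k!\le(6\Lambda/k)^k\le16^{-k}\le4^{-N}.$$
A trace therefore exists with probability at most $Md\,2^N4^{-N}<1$. Some transfer is done in every round until all are finished, so some choice of offsets finishes before round $N$. ∎

*Lemma 12:* For fixed $G$ and $P$ with $\rho\ge1$, we have $m^*(\epsilon)=O(1/\epsilon)$.

*Proof:* By the packing fact, there are directed spanning trees $F_i$ with probabilities $p_i>0$, a uniform root, and arc marginals $x$. Label a chunk with one of the trees rooted at its seed, choosing $i$ with probability $Mp_i$. Label an opening of $e$ with one of the trees containing $e$, choosing $i$ with probability $p_i/x_e$. In each slot, a chunk with label $i$ appears with probability $p_i$, and so does an opening of $e\in F_i$ with label $i$.

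Fix an integer $B\ge1$. For each $i$ and $e\in F_i$, keep a counter in $\{0,\dots,B\}$ with a uniform initial value. In each slot, add one if the new chunk has label $i$, subtract one if $e$ opens with label $i$, and clip the result to $[0,B]$. Steps up and down are equally likely, so the counter stays uniform. Reject the new chunk if some counter is clipped at $B$, and otherwise admit it. The rejection probability is at most $M/B$. Over any interval, the counter shows that the number of admitted chunks with label $i$ is at most $B$ plus the number of openings of $e$ with label $i$.

Forward the admitted chunks with label $i$ down $F_i$, in first-in first-out order, on openings with label $i$. Discarded chunks keep their places as dummies. Let $A(t)$ be the number admitted by time $t$, and let $D_j(t)$ be the number received by the peer at depth $j$ on a given path of $F_i$. We claim that $D_j(t)\ge A(t)-j(B+1)$, which is clear for $j=0$.

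Let $s\le t$ be the last slot in which an opening of the $j$th arc with label $i$ went unused. Then, by induction,
$$D_j(t)\ge D_{j-1}(s-1)+A(t)-A(s)-B\ge A(t)-j(B+1).$$
If there is no such slot, then $D_j(t)\ge A(t)-B$. This proves the claim.

An admitted chunk therefore crosses each arc within $M(B+1)$ openings with its label after reaching the tail. Its time to reach a given peer is stochastically dominated by a sum of $M^2(B+1)$ independent geometric variables with parameter $p_i$. By Chebyshev's inequality, this sum exceeds twice its mean with probability at most $1/B$. So the buffer size $1+\lceil2M^2(B+1)/\min_ip_i\rceil$ gives a miss rate of at most $2M/B$. Take $B=\lceil2M/\epsilon\rceil$. ∎
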